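\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\def\N{\mathcal{N}}
\def\V{\mathcal{V}}
\def\CN{\mathcal{CN}}
\def\Om{\Omega}
\def\me{\mathrm{e}}
\def\Zi{\mathbb{Z}[\mathrm{i}]}
\def\Cb{\overline{C}}
\def\Ci{C^{i.i.d.}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}

\title{Topology and the Worst-Case Capacity Gap of\\ Layered Gaussian Relay Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the graph of a layered Gaussian relay network with $N$ single-antenna full-duplex nodes, and let the channel gains be arbitrary constants known to all nodes. The gap between capacity and the cutset bound is at most linear in $N$. Kolte, \"Ozg\"ur and El Gamal showed that it is logarithmic when the minimum cuts have few degrees of freedom, and proposed studying it as a function of the topology.

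We bound the gap from both sides for every layered graph, taking the worst case over the gains and over the two directions of communication. The governing quantity is the size $\mu$ of the largest matching across an irredundant cut, after discarding the links that touch no other link of the cut. For bounded degree, the gap lies between constant multiples of $\mu/\log N$ and $\mu\log^3N$. For unrestricted degree, it is polylogarithmic in $N$ if and only if $\mu$ is. For the fully connected network with $D\ge3$ hops and $K$ relays per layer, the gap is $\Theta(KD)$ when $K\ge3$. When $K=2$ it is $O(\log D)$, although the minimum cut can have order $D$ degrees of freedom. The upper bounds use a form of noisy network coding that runs selected links almost without loss. The lower bounds hold for all codes.
\end{abstract}

\begin{IEEEkeywords}
Relay Networks, Cutset Bound, Network Topology, Noisy Network Coding, Entropy Inequalities
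\end{IEEEkeywords}

\section{Introduction}

Suppose that a message travels through $D$ Gaussian hops, with $K$ single-antenna relays between one hop and the next. If $K=1$, each relay can decode, and capacity meets the cutset bound at every depth. If $K\ge2$, a relay hears a mixture that it may be unable to decode, and the capacity is unknown. Compress-and-forward strategies approach the cutset bound within a gap that does not depend on the gains \cite{ADT,LKEC,OD}. That gap, however, grows linearly with the number of nodes $N$.

Several works avoid this growth in special networks. The diamond network has a gap of $O(\log N)$ \cite{ChO,SWF}, and a constant gap when it is symmetric \cite{ND}. Layered networks with i.i.d.\ Rayleigh fading known to all nodes have a gap independent of $D$ \cite{NNW}. Kolte, \"Ozg\"ur and El Gamal \cite{KOE} found a general principle: with coarse quantization, one pays only $O(\log N)$ for each degree of freedom (DOF) of the relevant minimum cuts. They deduced a gap of $O(K^2\log D)$ for layered networks whose gains have unit magnitude. They also argued that the gap should be understood through the topology, which changes much more slowly than the gains.

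In the other direction, Wu and \"Ozg\"ur \cite{WO} proved that the cutset bound is loose for a single Gaussian relay. By an argument of Courtade and \"Ozg\"ur \cite{CoO}, parallel copies then have a linear gap. Wydaeghe \cite{Wy} has recently shown that no computable estimate of capacity has sublinear error on all networks. These converses build a topology to suit the argument. They do not give the gap of a topology fixed in advance, or say whether the DOF of its cuts are what controls that gap.

This paper addresses both questions for layered topologies with single-antenna nodes and fixed, known gains. We study the largest gap over all gains and over the two directions in which the topology can be used. The DOF count turns out to need one correction. A link that touches no other link of a cut contributes a degree of freedom, but need not contribute to the gap. Let $\mu$ be the largest number of DOF that remain, over irredundant cuts, once such links are discarded. Our main result implies that the gap equals $\mu$ up to polylogarithmic factors when the degree is bounded. With no restriction on the degree, the gap is polylogarithmic exactly when $\mu$ is.

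For the network of the first paragraph, the change occurs between $K=2$ and $K=3$. With two relays per layer, the gap is $O(\log D)$ for all gains, whereas the bounds of \cite{ADT,LKEC,KOE} are linear in $D$ in the worst case. With three or more, suitable gains force a gap of order $KD$ on every code.

Our scheme uses the coarse quantization of \cite{KOE} at some relays. The others remove their noise by recovering a sum of rounded signals. This draws on compute-and-forward \cite{NG} and on the discrete superposition model \cite{AK}. The new points are that a chosen link can then run within $O(1/N)$ of its capacity, and that the choice can be made to serve all cuts together. The converse finds two obstructions inside the given graph. One is a collection of relay channels, in the spirit of \cite{WO,CoO}. The other is a single transmitter that interferes with many links.

Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Section~\ref{sec:ladder} explains the idea on a ladder, and Section~\ref{sec:scheme} develops the scheme. Sections~\ref{sec:proof} and~\ref{sec:full} prove the theorems, with three lemmas deferred to the appendices.

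\section{Model and Preliminaries}\label{sec:model}

\subsection{General Model}
A \emph{layered topology} is a directed graph $G$ on a set $\N$ of $N$ nodes, divided into layers $\V_0=\{s\},\V_1,\dots,\V_D=\{d\}$. Each edge $(u,v)$ goes from its tail $u$ in one layer to its head $v$ in the next, and each node lies on a path from $s$ to $d$. Node $v$ receives
\[
Y_v[t]=\sum_{e=(u,v)}h_eX_u[t]+Z_v[t],
\]
where the noises are i.i.d.\ $\CN(0,1)$. The gains $h_e\in\mathbb C$ are fixed, known to all nodes, and may be zero. Every node has average power at most one; other powers are absorbed in the gains. Relays are full-duplex and strictly causal. The capacity from $s$ to $d$ is denoted by $C$. Logarithms are natural unless marked, and all constants in $O(\cdot)$ are absolute.

\subsection{Cuts}
A \emph{cut} is a set $\Om\subset\N$ containing $s$ but not $d$. Its \emph{crossing edges} go from $\Om$ to $\Om^c$. A crossing edge is \emph{isolated} if it shares no endpoint with another crossing edge. The cut is \emph{irredundant} if, for every crossing edge $(u,v)$, there is a path from $s$ to $u$ inside $\Om$ and a path from $v$ to $d$ inside $\Om^c$.

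Any cut can be \emph{trimmed} to an irredundant one. Let $\Om'$ be the set of nodes reachable from $s$ inside $\Om$. Let $\Om''$ be the complement of the set of nodes that can reach $d$ while avoiding $\Om'$. Then $\Om''$ is irredundant, and its crossing edges also cross $\Om$. Every crossing edge of $\Om$ that has the two paths above still crosses $\Om''$.

\subsection{Background}
The cutset bound \cite{EK} is $C\le\Cb\triangleq\sup_{p(x_\N)}\min_\Om I(X_\Om;Y_{\Om^c}|X_{\Om^c})$. Write $H_\Om$ for the matrix of gains across $\Om$, and put
\[
\Ci(\Om)=\log\det(I+H_\Om H_\Om^\dagger),\qquad \Ci=\min_\Om\Ci(\Om)\le\Cb .
\]
Set aside any collection of isolated edges of $\Om$, and let $\nu$ be the size of a largest matching among the other crossing edges. Their matrix has rank at most $\nu$, and every input covariance is at most $NI$. Hence
\begin{equation}\label{eq:beam}
\Cb\le\Ci(\Om)+\nu\log N .
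\end{equation}

We use noisy network coding \cite[Theorem~1]{LKEC} on blocks of $n$ channel uses. Let $\Theta$ be a finite time-sharing variable. Let the inputs $X_v\in\mathbb C^n$ be independent given $\Theta$, with $\mathbb E\|X_v\|^2\le n$. Let each description $U_v$ be generated from $(Y_v,\Theta)$ and private randomness. Since the noises are independent, that theorem gives
\begin{equation}\label{eq:nnc}
nC\ge\min_\Om I(X_\Om;U_{\Om^c}|X_{\Om^c},\Theta)-\sum_vI(Y_v;U_v|X_\N,\Theta).
\end{equation}

We also use Courtade's entropy power inequality \cite[Theorem~2]{Co}. If $Y=T+Z$ in $\mathbb C^n$, with $Z$ Gaussian and independent of $T$, and $T\to Y\to V$ is a Markov chain, then
\begin{equation}\label{eq:epi}
\me^{(h(Y)-I(T;V))/n}\ge\me^{(h(T)-I(Y;V))/n}+\me^{h(Z)/n}.
\end{equation}

\section{Main Result}\label{sec:main}

Let $G^r$ be $G$ with all edges reversed and the roles of $s$ and $d$ exchanged. Define
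\[
\vec\Gamma(G)=\sup_{(h_e)}\,(\Cb-C),\qquad \Gamma(G)=\max\{\vec\Gamma(G),\vec\Gamma(G^r)\}.
\]
Thus $\Gamma(G)$ is the best guarantee on the gap that holds for traffic in either direction, given only which nodes are linked.

A \emph{fork} is a pair of edges with a common tail (a broadcast fork) or a common head (a multiple-access fork). A \emph{spider with $k$ legs} consists of distinct nodes $w,u_1,\dots,u_k,v_1,\dots,v_k$ and the edges $(u_j,v_j)$ and $(w,v_j)$ for all $j$. We use three parameters, each unchanged by reversal:
\begin{itemize}
\item $\kappa$ is the largest number of node-disjoint forks among the crossing edges of an irredundant cut;
\item $\tau$ is the largest number of legs of a spider in $G$ or in $G^r$;
\item $\mu$ is the largest size of a matching among the non-isolated crossing edges of an irredundant cut.
\end{itemize}

\begin{theorem}\label{thm:main}
There are absolute constants $c_1,c_2>0$ such that every layered topology $G$ satisfies
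\[
c_1\Big(\frac{\kappa}{\log N}+\tau\Big)\le\Gamma(G)\le c_2\,\kappa\,\tau^2\log^3N .
\]
\end{theorem}

If $G$ is a path, all these quantities vanish. We assume from now on that it is not, so that $\kappa,\tau\ge1$. The parameters are related as follows.

\begin{lemma}\label{lem:par}
We have $\max\{\kappa,\tau\}\le\mu\le6\kappa\tau$. If all in-degrees and out-degrees are at most $\Delta$, then $\tau\le\Delta$.
\end{lemma}
\begin{proof}
Taking one edge from each fork shows $\kappa\le\mu$. A spider lies in one hop, and the cut at that hop is irredundant, so $\tau\le\mu$. The bound $\tau\le\Delta$ is immediate.

Now fix an irredundant cut and a maximal family of disjoint crossing forks. It covers a set $A$ of at most $3\kappa$ nodes. In a matching of non-isolated crossing edges, at most $3\kappa$ edges touch $A$. Each other edge belongs to a fork whose third node is in $A$. The edges with a given third node are the legs of a spider in $G$ or $G^r$. Hence $\mu\le3\kappa(1+\tau)$.
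\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:par} give a description by $\mu$ alone.

\begin{corollary}\label{cor:mu}
For absolute constants $c,c'>0$, every layered topology satisfies
\[
c\sqrt{\mu/\log N}\le\Gamma(G)\le c'\mu^3\log^3N .
\]
In particular, on any family of layered topologies, $\Gamma$ is polylogarithmic in $N$ if and only if $\mu$ is. If the degrees are at most $\Delta$, then
\begin{equation}\label{eq:bdd}
\frac{c\,\mu}{\Delta\log N}\le\Gamma(G)\le c'\Delta^2\mu\log^3N .
\end{equation}
\end{corollary}

If isolated edges were counted in $\mu$, it would be the largest possible rank of an irredundant cut. When this rank is small, \cite[Theorem~1]{KOE} has fewer logarithmic factors than our upper bound. But the rank can be of order $N$ while $\mu$ is bounded, as in the first case of the next theorem. Let $G_{K,D}$ have $K$ relays in each of $\V_1,\dots,\V_{D-1}$ and all edges between consecutive layers. It is isomorphic to its reverse, so the direction plays no role.

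\begin{theorem}\label{thm:full}
Let $D\ge3$. Then $\Gamma(G_{2,D})=O(\log D)$, and $\Gamma(G_{K,D})=\Theta(KD)$ for $K\ge3$.
\end{theorem}

There is also a statement for a single direction. It concerns the error of $\Ci$, the formula commonly used to approximate capacity.

\begin{corollary}\label{cor:one}
For a layered topology with degrees at most $\Delta$, used only from $s$ to $d$, the quantity $\sup_{(h_e)}|C-\Ci|$ also satisfies the two bounds in \eqref{eq:bdd}.
\end{corollary}

\section{Ladder Network}\label{sec:ladder}

We first describe the idea informally. Take an upper rail $s\to a_1\to\dots\to a_m$, a lower rail $b_2\to\dots\to b_{m+1}\to d$, and rungs $a_i\to b_{i+1}$. This is a subgraph of $G_{2,m+2}$. With unit gains on the rungs and large gains on the rails, the minimum cut consists of the $m$ rungs. Coarse quantization loses a constant on each rung. Fine quantization loads the lower rail with a description of the noise at each of its $m$ nodes.

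To avoid both losses, $b_{i+1}$ should remove its noise. We restrict the codebook of $b_i$ so that its received signal has a known residue modulo a coarse lattice. This costs the rail $O(\log N)$. After reduction modulo that lattice, $b_{i+1}$ sees the rung alone, and the rung can run at nearly its capacity. An irredundant cut of the ladder crosses each rail at most once, so the cost does not add up.

In general the rails and rungs are not given in advance. A link may be isolated in one cut and not in another, and links that interfere with each other cannot both be treated as rungs. Section~\ref{sec:scheme} analyzes any compatible choice of links, and Section~\ref{sec:upper} shows that time-sharing among these choices suffices.

\section{Noisy Network Coding with Protected Links}\label{sec:scheme}

A set $L$ of edges is \emph{admissible} if its edges have distinct tails and distinct heads, and no edge of $G$ goes from the tail of one to the head of another. We call these edges and their heads \emph{protected}. For a cut $\Om$, let $P$ be the set of isolated crossing edges that lie in $L$. Let $\nu_L(\Om)$ be the size of a largest matching among the crossing edges outside $P$.

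\begin{lemma}\label{lem:scheme}
For every admissible $L$ and all large $n$, the variables in \eqref{eq:nnc} can be chosen so that the subtracted sum is $O(n)$ and, for every cut $\Om$,
\[
I_L(\Om)\triangleq\tfrac1nI(X_\Om;U_{\Om^c}|X_{\Om^c},\Theta)\ge\Cb-O(\tau\log N)\,\nu_L(\Om)-O(1).
\]
\end{lemma}

\begin{proof}
All input symbols are i.i.d.\ $\CN(0,1)$. The time-sharing variable is a list $\Theta=(\Theta_u)$ of \emph{hints}, where $\Theta_u$ is a function of the block $X_u$. The inputs therefore remain independent given $\Theta$. The hints are not transmitted: conditioning on them restricts the codebooks.

\emph{Hints.} Put $\epsilon=N^{-2}$ and $\rho=N^2$, and let $q$ round to the nearest point of $\epsilon\Zi$. For each edge $e=(u,v)$ into a protected node, define, symbol by symbol,
\[
S_e=q(h_eX_u),\qquad J_e=S_e\bmod\rho\Zi .
\]
Each symbol of $J_e$ takes at most $N^8$ values. If $e\notin L$, the whole block $J_e$ is included in $\Theta_u$.

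For $e=(u,v)\in L$, let $\tilde Y=Y_v-\sum_{e'\ne e}S_{e'}$, the sum being over the other edges into $v$. From $Y_v$ and the hints already defined, $v$ can compute $\tilde Y\bmod\rho\Zi$. Let $r_e=H(J_e\,|\,\tilde Y\bmod\rho\Zi)$, evaluated for one symbol. We take $\Theta_u$ to be a Slepian--Wolf bin index \cite{EK} of the block $J_e$, of rate $r_e+1/N$. Then $v$ recovers $J_e$ with probability tending to one as $n\to\infty$.

The tail of a protected edge has no other protected out-neighbor. Any other node has at most $\tau$ of them, since it forms a spider with their protected edges. Thus
\begin{equation}\label{eq:hint}
H(\Theta_u)\le n\,O(\tau\log N)\qquad\text{for every }u .
\end{equation}

\emph{A sharper bound on protected edges.} We claim that, for one symbol and $e\in L$,
\begin{equation}\label{eq:sharp}
H(S_e)-r_e\ge\log(1+|h_e|^2)-O(1/N).
\end{equation}
Note that $|\tilde Y-S_e-Z_v|\le1/N$. Also, $\tilde Y$ is $h_eX_u+Z_v$ plus a term independent of both. We use the fact that a $\Zi$-valued variable with second moment $O(N^{-2})$ has entropy $O(1/N)$.

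If $|h_e|\le N$, this fact applies to the point of $\Zi$ nearest to $\tilde Y/\rho$. Hence $r_e\le H(S_e|\tilde Y)+O(1/N)$, and \eqref{eq:sharp} follows from
\[
I(S_e;\tilde Y)\ge h(\tilde Y)-h(\tilde Y-S_e)\ge\log(1+|h_e|^2)-O(1/N).
\]
If $|h_e|>N$, then $r_e\le H(q(\tilde Y)-S_e)\le\log(\pi\me/\epsilon^2)+O(1/N)$. The last step adds a variable uniform on a cell of $\epsilon\Zi$ and applies the Gaussian entropy bound. Since $H(S_e)\ge\log(\pi\me|h_e|^2/\epsilon^2)$, we again obtain \eqref{eq:sharp}.

\emph{Descriptions.} An unprotected node uses $U_v=Y_v+\hat Z_v$ with independent $\CN(0,N)$ noise, as in \cite{KOE}. Its term in the subtracted sum is at most $n/N$. We set $\hat U_v=U_v$ for such a node.

For a protected node, let $S_v$ be the sum of $S_e$ over the edges into $v$. Let $\hat U_v$ be, symbol by symbol, the point of $S_v+\rho\Zi$ nearest to $Y_v$. Then $\hat U_v=S_v+\rho\,\Xi_v$, where $\Xi_v$ has entropy $O(1/N)$ per symbol by the fact above. The node computes $U_v$ by the same rule, using its estimate of $J_e$. The difference $U_v-\hat U_v$ has a finite alphabet per symbol, and the whole block vanishes with probability tending to one. Its entropy is therefore $o(n)$. In particular, $I(Y_v;U_v|X_\N,\Theta)\le H(U_v|X_\N)\le O(n/N)+o(n)$. This bounds the subtracted sum. It also lets us replace $U$ by $\hat U$ in $I_L$ at a cost of $o(1)$.

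\emph{Cut values.} Fix $\Om$ and write $\nu=\nu_L(\Om)$. Let $H_0$ be the matrix of the crossing edges outside $P$. By the Cauchy--Binet formula, $\det(I+H_0H_0^\dagger)$ is the sum of the squared moduli of all minors of $H_0$, including the empty minor $1$. At most $N^{2\nu}$ of these are nonzero. So there are sets $A$ of tails and $B$ of heads, with $|A|=|B|\le\nu$, whose submatrix $H_1$ satisfies
\begin{equation}\label{eq:minor}
\log|\det H_1|^2\ge\log\det(I+H_0H_0^\dagger)-2\nu\log N .
\end{equation}
Let $F$ consist of $A$ and the tails of $P$. By the chain rule,
\[
I(X_\Om;\hat U_{\Om^c}|X_{\Om^c},\Theta)\ge I(X_F;\hat U_{\Om^c}|X_{F^c},\Theta_F)\ge I(X_F;\hat U_{\Om^c}|X_{F^c})-\sum_{u\in F}H(\Theta_u).
\]
Given $X_{F^c}$, the pair $(X_A,\hat U_B)$ and the pairs $(X_u,\hat U_v)$ for $(u,v)\in P$ are mutually independent. Their contributions therefore add.

An edge $e=(u,v)\in P$ contributes at least $H(S_e)-H(\Xi_v)$ per symbol. After its hint is subtracted, \eqref{eq:sharp} leaves $\log(1+|h_e|^2)-O(1/N)$. Next, $\hat U_B$ and the known inputs estimate each coordinate of $H_1X_A$ with mean squared error at most $(1+\rho)^2$. So $(X_A,\hat U_B)$ contributes at least $\log|\det H_1|^2-2\nu\log(1+\rho)$ per symbol. Using \eqref{eq:hint} for $u\in A$, and then \eqref{eq:minor}, we get
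\[
I_L(\Om)\ge\Ci(\Om)-O(\tau\log N)\,\nu-O(1).
\]
The lemma follows from \eqref{eq:beam}.
\end{proof}

\section{Proof of Main Result}\label{sec:proof}

\subsection{The Upper Bound}\label{sec:upper}

Given $\phi:\N\to[0,1]$, call a path \emph{monotone} if $\phi$ is nondecreasing along it. We call $\phi$ a \emph{potential} if
\begin{itemize}
\item $\phi(s)=0$ and $\phi(d)=1$;
\item every node has a monotone path to $d$;
\item for every edge $(u,v)$ with $\phi(u)<\phi(v)$, there is a monotone path from $s$ to $u$.
\end{itemize}
The nested cuts $\Om_t=\{v:\phi(v)\le t\}$, $0\le t<1$, are then irredundant. The next lemma lets us choose $L$ for one such family of cuts.

\begin{lemma}\label{lem:pot}
For every choice of gains there is a potential such that, for all admissible $L$,
\[
\Cb-C\le O(\tau\log N)\int_0^1\nu_L(\Om_t)\,dt+O(1).
\]
\end{lemma}
\begin{proof}
There are finitely many admissible sets, and we may time-share among their schemes by including $L$ in $\Theta$. By \eqref{eq:nnc} and the minimax theorem, there is a random cut $\boldsymbol\Omega$ such that $C\ge\mathbb E\,I_L(\boldsymbol\Omega)-O(1)$ for every $L$.

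Each $I_L$ is submodular, as in \cite{PE}. Indeed, with $T=\Om^c$,
\[
nI_L(\Om)=h(U_T|X_T,\Theta)-\sum_{v\in T}h(U_v|X_\N,\Theta),
\]
where entropies are discrete or differential as appropriate. Adding $v$ to $T$ changes the first term by $h(U_v|U_T,X_T,X_v,\Theta)-I(X_v;U_T,X_T|\Theta)$, which is nonincreasing in $T$. Among random sets with given marginals, the nested one minimizes the mean of a submodular function \cite{Lo}. Hence $\mathbb E\,I_L(\boldsymbol\Omega)\ge\int_0^1I_L(\{\phi_0\le t\})\,dt$, where $\phi_0(v)=\Pr(v\notin\boldsymbol\Omega)$.

Trimming does not increase $I_L$. No edge goes from $\Om'$ to $\Om\setminus\Om'$, so
\[
nI_L(\Om')=I(X_{\Om'};U_{\Om^c}|X_{(\Om')^c},\Theta)\le nI_L(\Om).
\]
No edge goes from $\Om''\setminus\Om'$ to $(\Om'')^c$, so
\[
nI_L(\Om'')=I(X_{\Om'};U_{(\Om'')^c}|X_{(\Om')^c},\Theta)\le nI_L(\Om').
\]
Applied to the cuts $\{\phi_0\le t\}$, the two steps of trimming produce the cuts $\{\phi_1\le t\}$ and $\{\phi\le t\}$, where $\phi_1(s)=0$, $\phi(d)=1$, and
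\[
\phi_1(v)=\max\Big\{\phi_0(v),\min_{(u,v)}\phi_1(u)\Big\},\qquad
\phi(u)=\min\Big\{\phi_1(u),\max_{(u,v)}\phi(v)\Big\}.
\]
It remains to see that $\phi$ is a potential. The first two properties are immediate. If $\phi(u)<\phi(v)$ on an edge $(u,v)$, then $\phi(u)=\phi_1(u)$. The first recursion gives a $\phi_1$-monotone path from $s$ to $u$. The second shows, going backward from $u$, that $\phi=\phi_1$ along this path.
\end{proof}

Fix this potential. Let $p_e$ be the measure of the set of $t$ for which $e$ is an isolated crossing edge of $\Om_t$, and let $M=\{e:p_e>0\}$. If $e=(u,v)\in M$, then $p_e\le\phi(v)-\phi(u)$. Moreover, $v$ has strictly larger potential than the other out-neighbors of $u$, and $u$ has strictly smaller potential than the other in-neighbors of $v$. So the edges of $M$ have distinct tails and distinct heads.

Two edges of $M$ \emph{conflict} if an edge of $G$ goes from the tail of one to the head of the other. Each edge has at most $2\tau$ conflicts, since these form one spider in $G$ and one in $G^r$. Go through $M$ in order of decreasing $p_e$. Put an edge in $L$ unless it conflicts with an edge already in $L$; in that case, assign it to one such edge. The resulting $L$ is admissible.

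Pair each edge of $L$ with the edge of largest $p_e$ assigned to it, if there is one. Let $z_i$ be the smaller value of $p_e$ in the $i$th pair. Then
\begin{equation}\label{eq:int}
\int_0^1\nu_L(\Om_t)\,dt\le\mu+\sum_{e\in M\setminus L}p_e\le\mu+2\tau\sum_iz_i .
\end{equation}
Write the $i$th pair as $(u_i,v_i),(w_i,y_i)$, in an order for which $(w_i,v_i)$ is an edge. The edges in all the pairs have distinct tails and distinct heads, and
\begin{equation}\label{eq:pair}
\phi(u_i)<\phi(w_i),\qquad\phi(v_i)<\phi(y_i),\qquad
0<z_i\le\min\{\phi(v_i)-\phi(u_i),\ \phi(y_i)-\phi(w_i)\}.
\end{equation}
The interfering edge $(w_i,v_i)$ may cross none of the cuts $\Om_t$. Nevertheless, a large total weight of conflicts forces many forks in some other cut.

\begin{lemma}\label{lem:pairs}
Any such family of pairs satisfies $\sum_iz_i=O(\kappa\log^2N)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:pairs}.
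\end{proof}

By Lemmas~\ref{lem:par} and~\ref{lem:pairs}, the right side of \eqref{eq:int} is $O(\kappa\tau\log^2N)$. Lemma~\ref{lem:pot} gives $\vec\Gamma(G)=O(\kappa\tau^2\log^3N)$, and the same holds for $G^r$.

\subsection{The Lower Bound}\label{sec:lower}

Let $\mathcal T$ be a subtree of $G$ directed toward $d$. A \emph{branch} of $\mathcal T$ consists of a node other than $d$, called its root, and all nodes whose path to $d$ passes through that root. The successor of the root is the \emph{anchor} of the branch.

\begin{lemma}\label{lem:fork}
Let $\mathcal S$ and $\mathcal T$ be node-disjoint subtrees of $G$, directed away from $s$ and toward $d$ respectively. Fix disjoint branches of $\mathcal T$. Suppose that there are $m$ node-disjoint broadcast forks, each with its tail in $\mathcal S$, its first head in one of these branches, and its second head at a node of $\mathcal T$ that is neither in one of them nor one of their anchors. Then $\Ci-C\ge m/2000$ for some gains.
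\end{lemma}

\begin{lemma}\label{lem:spider}
If $G$ contains a spider with $k+1$ legs, then $\vec\Gamma(G)\ge k/61$.
\end{lemma}

These lemmas are proved in Appendices~\ref{app:fork} and~\ref{app:spider}. We now find the configuration required by the first.

After reversing $G$ if necessary, some irredundant cut $\Om$ has $k\ge\kappa/2$ disjoint crossing broadcast forks. Choose $\mathcal S$ inside $\Om$ containing their tails, and $\mathcal T$ inside $\Om^c$ containing their heads. We use the heavy-path decomposition \cite{ST}. At each node of $\mathcal T$, declare heavy one entering edge with the largest subtree behind it, and declare the others light. A path to $d$ has at most $\log_2N$ light edges.

The two heads of a fork are in the same layer. Their paths to $d$ therefore merge through two different edges, at least one of which is light. Choose such an edge, and call the head behind it the first head. The fork has \emph{level} $j$ if this edge is the $j$th light edge counted from $d$. Some level $j$ has at least $k/\log_2N$ forks. The branches behind the $j$th light edges are disjoint, and none contains an anchor of another. Each fork of level $j$ has its first head in one of them and its second head outside that one.

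Mark each node independently with probability $1/2$, and keep a branch if its root and its anchor are both marked. A fork of level $j$ meets the conditions of Lemma~\ref{lem:fork} for the kept branches if
\begin{itemize}
\item the root and the anchor of the branch of its first head are marked; and
\item its second head is unmarked, as is the root of the branch containing that head, if there is one.
\end{itemize}
The two conditions concern disjoint sets of at most two nodes each. They hold together with probability at least $1/16$. So Lemma~\ref{lem:fork} applies with an integer $m\ge\kappa/(32\log_2N)$.

This gives the term $\kappa/\log N$ in Theorem~\ref{thm:main}. Since $m\ge1$, it also gives the term $\tau$ when $\tau=1$. For $\tau\ge2$, apply Lemma~\ref{lem:spider} to $G$ or $G^r$. This proves Theorem~\ref{thm:main}.\hfill$\blacksquare$

\subsection{Proof of Corollary~\ref{cor:one}}
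Trimming does not increase $\Ci(\Om)$, so $\Ci$ is attained at an irredundant cut. By \eqref{eq:beam}, $C-\Ci\le\mu\log N$. Also $\Ci-C\le\Gamma(G)$. This proves the upper bound.

Some irredundant cut of $G$ has $k\ge\kappa/2$ disjoint crossing forks of the same type. If they are broadcast forks, Section~\ref{sec:lower} bounds $\Ci-C$ from below. Otherwise, give the fork edges gain one, give a large gain to the edges of trees $\mathcal S$ and $\mathcal T$ chosen as above, and set the other gains to zero. Then $\Ci\le k\log3$. The tree edges can carry their data one at a time, in a fraction of the time that vanishes as their gain grows. In the remaining time, the two tails of each fork send the same codeword. This achieves rates approaching $k\log5$. In both cases Lemma~\ref{lem:par} completes the proof.\hfill$\blacksquare$

\section{Fully Connected Layered Networks}\label{sec:full}

We now prove Theorem~\ref{thm:full}. Let $K=2$, so that $\tau=1$. A broadcast fork across an irredundant cut places a whole layer in $\Om^c$, and then no later hop has a crossing edge. So the cut has at most one disjoint broadcast fork. The same holds for multiple-access forks. Thus $\kappa\le2$ and $\mu=O(1)$.

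We bound $\sum_iz_i$ directly. Let $\Phi_\ell$ be the largest potential in layer $\ell$. It is nondecreasing in $\ell$, because every node has a monotone path to $d$. A pair in the hop from $\V_\ell$ to $\V_{\ell+1}$ uses all four nodes, so it is the only pair in that hop. By \eqref{eq:pair}, its weight is at most $\Phi_{\ell+1}-\Phi_\ell$. Hence $\sum_iz_i\le1$. Now \eqref{eq:int} and Lemma~\ref{lem:pot} give a gap of $O(\log D)$.

For $K\ge3$, the upper bound $O(KD)$ is in \cite{LKEC}. For the lower bound, choose $\lfloor K/3\rfloor$ triples of disjoint paths through the relay layers. In each triple, attach the first path to $s$ as part of $\mathcal S$, and attach the other two to $d$ as part of $\mathcal T$. Take the second path as a branch. In each of the $D-2$ inner hops there is a fork from the first path to the other two. Lemma~\ref{lem:fork} applies with $m=\lfloor K/3\rfloor(D-2)\ge KD/15$.\hfill$\blacksquare$

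\section{Concluding Remarks}

For layered networks, a large worst-case gap requires many links that share antennas across one cut, and for one of the two directions this condition is also sufficient. Depth and the rank of the minimum cut do not by themselves force more than a polylogarithmic loss.

Our bounds leave the powers of $\log N$ open, and for large degrees they determine the gap only up to a polynomial. We have not characterized $\vec\Gamma$ for a single direction, where multiple-access forks raise the separate question of how much of the beamforming gain in $\Cb$ can be achieved. Networks that are not layered also remain open.

\appendices

\section{Proof of Lemma~\ref{lem:pairs}}\label{app:pairs}

All paths below lie in the union of the monotone paths from $s$ to $d$. This subgraph contains both edges of every pair, and each path in it extends back to $s$ and on to $d$. Write $x\preceq x'$ if it has a path, possibly of length zero, from $x$ to $x'$. The setting is symmetric under reversal, which replaces $\phi$ by $1-\phi$ and $(u_i,v_i,w_i,y_i)$ by $(y_i,w_i,v_i,u_i)$.

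\begin{claim}\label{cl:core}
Let $\sigma>0$, and let $\theta\in(0,1)$ not be a value of $\phi$. The pairs with
\[
\theta-\sigma\le\phi(u_i)<\theta<\phi(y_i)\le\theta+\sigma
\]
have total weight $O(\sigma\kappa\log N)$.
\end{claim}

The claim implies the lemma. Define the span of a pair as $\phi(y_i)-\phi(u_i)$, which is at least $z_i$. The pairs of span at most $1/N$ have total weight at most one. Divide the others into $O(\log N)$ classes with spans in $(\sigma/2,\sigma]$. For $\theta$ uniform on $(0,1)$, each pair in such a class satisfies the condition of the claim with probability at least $\sigma/2$. So each class has weight $O(\kappa\log N)$.

\begin{proof}[Proof of Claim~\ref{cl:core}]
Call a node \emph{low} if its potential is below $\theta$, and \emph{high} otherwise. By \eqref{eq:pair}, all four nodes of each pair have potential within $\sigma$ of $\theta$. Hence the edges $(u_i,v_i)$ on any one path have total weight at most $2\sigma$. The same holds for the edges $(w_i,y_i)$.

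\emph{Windows.} Let $\ell_i$ be the layer of $u_i$ and $w_i$. Let $\alpha_i$ be the length of a shortest path from a low node to $w_i$. Let $\beta_i$ be the length of a shortest path from $v_i$ to a high node. If $v_j\preceq w_i$, then $\ell_i>\ell_j$, and both $\alpha_i$ and $\beta_j$ are at most $\ell_i-\ell_j$, because $u_j$ is low and $y_i$ is high.

Classify the pairs by the power of two $k$ with $k\le\max\{\alpha_i,\beta_i,1\}<2k$, and by whether $\alpha_i\ge\beta_i$. Within a class, $v_j\preceq w_i$ implies $\ell_i-\ell_j\ge k$. The \emph{window} $r$ consists of the pairs of the class with $rk\le\ell_i<(r+1)k$. Its \emph{zone} consists of layers $(r-2)k$ to $(r+3)k$. Split each class further by $r\bmod5$. There are $O(\log N)$ classes in all, and each has the following properties.
\begin{enumerate}
\item[(a)] Distinct zones share at most a boundary layer.
\item[(b)] The shortest paths defining $\alpha_i$ and $\beta_i$ stay in the zone of $i$.
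\item[(c)] If $i$ and $j$ are in the same window, then $v_j\not\preceq w_i$.
\end{enumerate}
It suffices to show that one class has weight at most $48\sigma\kappa$.

\emph{Heights.} Let $a_i$ be the largest total weight of edges $(u_j,v_j)$ from the window of $i$ that lie on a path ending with $(u_i,v_i)$. Let $b_i$ be the largest total weight of edges $(w_j,y_j)$ from that window that lie on a path starting with $(w_i,y_i)$. Both lie in $[z_i,2\sigma]$. Reversal exchanges them and preserves (a)--(c). We may therefore assume that the pairs with $a_i\le b_i$, which we call \emph{eligible}, carry at least half the weight of the class. Within a window,
\begin{equation}\label{eq:anti}
v_j\preceq u_i\quad\text{implies}\quad a_j\le a_i-z_i .
\end{equation}

\emph{Paths.} For each eligible $i$ we construct two \emph{backward paths}, traced from $u_i$ and from $w_i$ to $s$, and one \emph{forward path} from $v_i$ to $d$.

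The backward path from $w_i$ first follows the path defining $\alpha_i$. Both backward paths then continue arbitrarily until they reach the last layer of the zone of an earlier window $r$, at a node $x$. Put
\[
m_r=\max\{a_j:j\text{ in window }r,\ v_j\preceq x\},
\]
with $m_r=0$ if there is no such $j$. If $m_r>0$, go back from $x$ to a maximizing $v_j$, and then along the edges that attain $a_j$. Continue to the next earlier zone and repeat. Each backward path has its own numbers $m_r$, and their sum is at most $2\sigma$.

The forward path first follows the path defining $\beta_i$. On reaching the first layer of the zone of a later window $r$, at a node $x$, put
\[
m_r=\max\{b_j:j\text{ in window }r,\ x\preceq w_j\},
\]
again with $m_r=0$ if there is no such $j$, and follow the edges that attain it. These numbers also have sum at most $2\sigma$. By (b), the high nodes of the backward paths of $i$ and the low nodes of its forward path all lie in the zone of $i$.

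\emph{Random selection.} For each window draw an independent $\xi_r$, uniform on $[0,12\sigma]$. Select an eligible pair $i$ in window $r$ if $a_i-z_i<\xi_r\le a_i$. This has probability $z_i/(12\sigma)$. Discard a selected pair if, for one of its three paths, some other window $r'$ has $\xi_{r'}\le m_{r'}$. This event is independent of the selection and has probability at most $3\cdot2\sigma/(12\sigma)=1/2$. So in some outcome the number of surviving pairs is at least the weight of the class divided by $48\sigma$.

We show that the forward path of a survivor $j$ cannot meet a backward path of a survivor $i$. Suppose that they meet at $x$. Then $v_j\preceq u_i$ or $v_j\preceq w_i$. By \eqref{eq:anti} and (c), the two pairs are in different windows. So the window $r'$ of $j$ precedes the window $r$ of $i$.

If $x$ is low, it lies in zone $r'$. Then $v_j$ reaches the node at which the backward path of $i$ enters that zone. For this path, $m_{r'}\ge a_j\ge\xi_{r'}$, so $i$ was discarded. If $x$ is high, it lies in zone $r$, on the backward path from $w_i$. Then $w_i$ is reached from the node at which the forward path of $j$ enters that zone. For this path, $m_r\ge b_i\ge a_i\ge\xi_r$, so $j$ was discarded. Both cases are contradictions.

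Let $\Om$ be the union of the backward paths of the survivors. Their forward paths avoid $\Om$. Hence the node-disjoint forks $\{(u_i,v_i),(w_i,v_i)\}$ cross $\Om$, and they still cross after trimming. There are thus at most $\kappa$ survivors.
\end{proof}

\section{Proof of Lemma~\ref{lem:fork}}\label{app:fork}

Both converses use two observations. First, the signals sent by a group of nodes are functions of what its members would receive if the signals from inside the group were subtracted. This follows by induction over the layers.

Second, for $B>1$ and positive integers $m_1,\dots,m_r$, define
\begin{equation}\label{eq:geo}
|h_a|^2=B^{m_1+\dots+m_{a-1}}(B^{m_a}-1).
\end{equation}
By telescoping, every set $A\subseteq\{1,\dots,r\}$ satisfies
\begin{equation}\label{eq:sub}
\log\Big(1+\sum_{a\in A}|h_a|^2\Big)\ge\sum_{a\in A}m_a\log B,
\end{equation}
with equality for the full set.

\emph{Gains.} Drop the branches that contain no first head. If the branches at an anchor contain fewer than $100$ first heads in all, keep just one of them, and drop the other branches and their forks. At least $m/100$ forks remain. From now on $m$ denotes their number, and we prove $\Ci-C\ge m/20$. Call the part of $\mathcal T$ outside the remaining branches the \emph{trunk}.

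Give the fork edges gain one. At each anchor, give the edges from the roots the gains \eqref{eq:geo}, where $B=3/2$ and $m_a$ is the number of first heads in branch $a$. Give all other edges of $\mathcal S$ and $\mathcal T$ the gain $3^m$. Set the remaining gains to zero.

A cut crossed by an edge of gain $3^m$ has value at least $m\log3$. Any other cut contains $\mathcal S$ and avoids the trunk. If the root of a branch is outside such a cut, so is the whole branch, and each of its forks contributes $\log3$. If the root is inside, each of its forks contributes at least $\log2$ through its second head. By \eqref{eq:sub}, the edges from these roots contribute a further $\log(3/2)$ per fork. These contributions come from separate blocks of a block-diagonal submatrix of $H_\Om$, so they add. Thus $\Ci\ge m\log3$.

\emph{Converse.} Take a reliable sequence of codes of rate $m(\log3-\gamma)$ and length $n$. Let $X$ collect the blocks sent by the tails of the forks. Subtract the signals internal to the union of the branches, and those internal to the trunk. The first heads then receive $Y=X+Z$, and the second heads receive $Y'=X+Z'$. Let $V$ be what the anchors receive. It is generated from $Y$ and independent noise. The decision at $d$ is generated from $(Y',V)$ and independent noise.

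Normalize all information quantities by $nm$, and omit terms that vanish as $n\to\infty$. An anchor with a single branch of $m'$ first heads receives at most $m'\log(3/2)$ per channel use. An anchor with several branches has $m'\ge100$ first heads in all. Even if their roots cooperate, it receives at most
\[
\log\Big(1+\big(\textstyle\sum_a|h_a|\big)^2\Big)\le\log\Big(1+\frac{(3/2)^{m'}}{(1-\sqrt{2/3})^2}\Big)\le m'\log\frac32+\log31 .
\]
Consequently $I(Y;V)\le\log(3/2)+0.035$.

Put $T=(Y+Y')/2$. Then $Y-T$ has variance $1/2$ and is independent of $(X,T)$, and $X\to T\to Y\to V$ is a Markov chain. Fano's inequality gives $\log3-\gamma\le I(X;Y',V)$. We bound the right side in two ways:
\begin{align*}
I(X;Y',V)&\le I(X;Y,Y')=h(T)-\log(\pi\me/2),\\
I(X;Y',V)&\le I(X;Y')+I(X;V)\le\log2+I(T;V).
\end{align*}
The second line uses the independence of $Y'$ and $V$ given $X$. Also $h(Y)\le\log(2\pi\me)$. Substituting these bounds in \eqref{eq:epi} and dividing by $\pi\me$ yields
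\[
\tfrac43\,\me^{\gamma}\ge\me^{-\gamma-0.035}+\tfrac12 .
\]
For $\gamma\le1/20$, the left side is below $1.41$ and the right side is above it. Hence $\gamma>1/20$.\hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:spider}}\label{app:spider}

Here the relays may combine their observations over the air, so the Markov condition in \eqref{eq:epi} is not available. We use the following inequality instead.

\begin{claim}\label{cl:young}
Let $Y=T+Z$ in $\mathbb C^n$, and let $V$ be arbitrary, with all quantities below finite. For $0<\beta<1$,
\[
h(Y|V)\ge h(Z)-n\log(\me\beta)-\frac{I(Z;T,V)+I(Z;Y,V)}{\beta}.
\]
\end{claim}
\begin{proof}
Put $\psi(c)=(1-c)\log(1-c)-c\log c$. The sharp Young inequality \cite{Be,BL} states that, for $c_1,c_2,c_3\in(0,1)$ with sum $2$ and nonnegative $f_1,f_2,f_3$ on $\mathbb C^n$,
\[
\iint f_1(t)f_2(z)f_3(t+z)\,dt\,dz\le\prod_{i=1}^3\me^{n\psi(c_i)}\|f_i\|_{1/c_i}.
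\]
We pass to its entropy form as in \cite{CC}. Take $c_1=c_3=c=(1+\beta)/2$ and $c_2=1-\beta$. Let $f_1,f_2,f_3$ be the conditional densities of $T,Z,Y$ given $V$, raised to these powers. Jensen's inequality gives
\[
h(T,Z|V)\le c\,h(T|V)+c\,h(Y|V)+(1-\beta)h(Z)+n\beta\log(\me\beta),
\]
since $\psi(c)\le0$ and $\psi(1-\beta)\le\beta\log(\me\beta)$. Now substitute
\[
h(T|V)=h(T,Z|V)-h(Z)+I(Z;T,V),\qquad h(Y|V)=h(T,Z|V)-h(Z)+I(Z;Y,V).
\]
Since $c\le1$, this shows that $h(T,Z|V)-h(Z)$ is at least the right side of the claim. By the second identity, so is $h(Y|V)$.
\end{proof}

\emph{Gains.} We may assume $k\ge1$. Number the legs $0,\dots,k$ and discard $u_0$. Choose a tree from $s$ with leaves $w,u_1,\dots,u_k$ and a tree toward $d$ with leaves $v_0,\dots,v_k$. Let $B$ be large. For $1\le j\le k$, give $(u_j,v_j)$ the gain $\sqrt{B-1}$ and $(w,v_j)$ the gain $\sqrt{g_j}$, where $g_j=B^{2j}$. Give $(w,v_0)$ the gain $\sqrt{g_0}$, where $g_0=B^{2k+1}$.

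Group the tree edges entering $u_1,\dots,u_k$ by their tails, and those leaving $v_1,\dots,v_k$ by their heads. In each group use \eqref{eq:geo} with all $m_a=1$. Give the other tree edges a sufficiently large gain, and all remaining edges gain zero.

Consider a cut that crosses no edge of large gain. It crosses $(w,v_0)$. For each $j\ge1$, it also crosses the edge entering $u_j$, the edge $(u_j,v_j)$, or the edge leaving $v_j$. Apply \eqref{eq:sub} in the two outer hops, and the chain rule, starting with $w$, in the middle hop. This gives
\[
\Cb\ge\Ci\ge R_0\triangleq\log(1+g_0)+k\log B .
\]

\emph{Setup.} Take a reliable sequence of codes of rate $R_0-\gamma$, with message $M$. Normalize information quantities by the block length $n$. Below, $o(1)$ refers to the limit $n\to\infty$ followed by $B\to\infty$, with $k$ fixed.

Let $X$ be the block sent by $w$, and let $A=(A_1,\dots,A_k)$ be the blocks sent by the $u_j$. Then
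\[
Y_0=\sqrt{g_0}\,X+Z_0,\qquad Y_j=\sqrt{g_j}\,X+\sqrt{B-1}\,A_j+Z_j .
\]
At the successors of $v_1,\dots,v_k$, let $V_j$ be the vector consisting of the noise plus the contributions of $v_1,\dots,v_j$ only. Thus $V_0$ is pure noise, and $V_j-V_{j-1}$ is a function of $Y_j$. The decision at $d$ is generated from $(Y_0,V_k)$ and independent noise. The choice \eqref{eq:geo} gives
\begin{equation}\label{eq:pipes}
I(M,X;A)\le k\log B,\qquad h(V_k)-h(V_0)\le k\log B+o(1).
\end{equation}
The second bound allows cooperation, since $(\sum_a|h_a|)^2=B^r(1+o(1))$ in a group of $r$ edges.

Split each $Z_j$ into two independent parts of variance $1/2$, and write $Y_j=T_j+Z_j'$, where $Z_j'$ is one of the parts. Define progressively noisier versions of $Y_0$ by $W_{k+1}=Y_0$ and $W_j=W_{j+1}/B+\tilde Z_j$, with independent $\tilde Z_j\sim\CN(0,(1-B^{-2})I)$. Then $W_j$ is $\sqrt{g_j/B}\,X$ plus unit noise. We will show that
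\begin{equation}\label{eq:goal}
\sum_{j=1}^k\big[I(Z_j';Y_j,V_j,W_j)+I(Z_j';T_j,V_j,W_j)\big]\le2\gamma+o(1).
\end{equation}

\emph{The first terms of \eqref{eq:goal}.} Let $J(g)=I(X;\sqrt g\,X+Z|A)$ for independent unit noise $Z$, and let $\delta(g)=\log(1+g)-J(g)$. Observations of $X$ with independent noises combine by adding their signal-to-noise ratios. Linear estimation of $X$ from the first observation gives
\begin{equation}\label{eq:lin}
J(g+g')-J(g)\le\log\Big(1+\frac{g'}{1+g}\Big).
\end{equation}
So $\delta$ is nondecreasing, with $\delta(0)=0$. Put $\bar g=g_0+\dots+g_k$. By Fano's inequality and \eqref{eq:pipes},
\[
R_0-\gamma\le I(M,X;A)+I(X;Y_0,\dots,Y_k|A)+o(1)\le k\log B+J(\bar g)+o(1).
\]
Hence $\delta(\bar g)\le\gamma+o(1)$. Since $V_j$ is generated from $Y_1,\dots,Y_j$ and independent noise,
\begin{align*}
I(Z_j';Y_j,V_j,W_j)&\le I(Z_j';Y_j|A)+I(X;Y_1,\dots,Y_{j-1},W_j|Y_j,A)\\
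&\stackrel{(a)}{=}\log2+J(g_j)-J(2g_j)+o(1)\\
&=\delta(2g_j)-\delta(g_j)+o(1).
\end{align*}
In $(a)$ we used $I(Z_j';Y_j|A)=h(Y_j|A)-h(T_j|A)$ for the first term. For the second we used \eqref{eq:lin} with $g=g_j$ and $g'=O(g_j/B)$. The intervals $[g_j,2g_j]$ are disjoint and lie in $[0,\bar g]$. So the first terms of \eqref{eq:goal} sum to at most $\gamma+o(1)$.

\emph{The second terms of \eqref{eq:goal}.} Given $(X,A)$, the variables $Y_j$ and $V_{j-1}$ are independent, and $T_j\to Y_j\to V_j$ is a Markov chain. Hence
\[
I(Z_j';T_j,V_j,W_j)\le I(Y_j;V_j|X,A,T_j)\le I(Y_j;V_j|X,A)=h(V_j|X,A)-h(V_{j-1}|X,A).
\]
These bounds sum to $\eta\triangleq h(V_k|X,A)-h(V_0)\ge0$. Fano's inequality also gives $R_0-\gamma\le\log(1+g_0)+I(X,A;V_k|Y_0)+o(1)$, that is,
\begin{equation}\label{eq:info}
k\log B-\gamma+\eta\le h(V_k|Y_0)-h(V_0)+o(1).
\end{equation}
By \eqref{eq:pipes}, $\eta\le\gamma+o(1)$. This proves \eqref{eq:goal}.

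\emph{Conclusion.} Since $W_j$ is a degraded version of $W_{j+1}$, and $h(V_{j-1}|W_j)\ge h(V_j|W_j,Y_j)$, we have
\[
h(V_k|Y_0)-h(V_0)=\sum_{j=1}^k\big[h(V_j|W_{j+1})-h(V_{j-1}|W_j)\big]\le\sum_{j=1}^kI(Y_j;V_j|W_j).
\]
The variable $Y_j-\sqrt B\,W_j$ has power at most $2B$, so $h(Y_j|W_j)\le\log(2\pi\me B)$. Bound $h(Y_j|V_j,W_j)$ from below by Claim~\ref{cl:young}, with $Z=Z_j'$ and $h(Z_j')=\log(\pi\me/2)$. Together with \eqref{eq:goal} and \eqref{eq:info}, this gives
\[
k\log B-\gamma\le k\log B+k\log(4\me\beta)+\frac{2\gamma}{\beta}+o(1).
\]
For $\beta=1/30$ we have $\log(4\me\beta)<-1$, so $k\le61\gamma+o(1)$. Letting $B\to\infty$ proves the lemma.\hfill$\blacksquare$

\end{document}
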